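# Convergence of the Explicit Bregman Extragradient Algorithm to Boundary Solutions of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eskandani and Raeisi proved weak convergence of an explicit Bregman extragradient algorithm for pseudomonotone equilibrium problems with a Bregman–Lipschitz-type condition. Their kernel must be finite on the whole space, which excludes the entropies. We extend the theorem, for the same algorithm, to kernels with a closed polyhedral domain that are Hölder continuous and totally convex on bounded sets. All solutions may lie on the boundary of the domain, and neither paramonotonicity nor uniqueness is assumed. In finite dimensions, for a polyhedral feasible set and a locally Lipschitz bifunction, the whole sequence converges to a solution whenever one exists. In reflexive Banach spaces we prove weak convergence under additional weak continuity and compactness conditions, the latter being unnecessary if there is an interior solution. The proof also removes paramonotonicity from the convergence theorem for the Bregman proximal point method with these kernels, for monotone operators in $\mathbb R^d$ that are locally bounded on a polyhedral feasible set.

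**Keywords** Bregman distance · Equilibrium problem · Extragradient algorithm · Entropy · Boundary solution · Paramonotonicity

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C33

## 1 Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, we consider the equilibrium problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C, \tag{1}$$

and write $EP(f)$ for its solution set. Minimization problems, saddle point problems and variational inequalities all have this form [2].

Korpelevich's extragradient method [12] was adapted to (1) in [19], and Hieu, Quy and Vy [9] gave a step size rule that needs no Lipschitz-type constants. Eskandani and Raeisi [8] replaced the squared norm by the Bregman distance of a kernel $g$. Their Theorem 5 gives weak convergence when $g:X\to\mathbb R$ is Legendre and supercoercive, is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and has a weakly sequentially continuous gradient.

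Since $g$ must be finite everywhere, that theorem does not cover the Shannon, Tsallis or Fermi–Dirac entropies. For such kernels the solutions often lie on the boundary of the domain, where $\nabla g$ blows up. The usual proof then shows only that a cluster point solves the problem on its own face. Every vertex of a simplex has this property, whatever $f$ is.

Several ways around this obstacle are known.

- One can assume an interior solution [3], or average the iterates of a monotone problem [15].
- One can assume paramonotonicity [4, 5, 20] or a related cutting plane property [13], as is customary for the Bregman proximal point method.
- One can use a logarithmic-quadratic distance in place of a Bregman distance [1].

The last-iterate argument of [14] passes to the limit in the proximal step, which identifies a cluster point as a solution only where $g$ is subdifferentiable. The recent framework [6] concerns minimization.

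The closest results concern optimistic multiplicative weights, a method based on the Shannon entropy on simplices. Convergence was proved for matrix games with a unique equilibrium [7, 21], then for all matrix games [11], and recently by Orabona [17] for smooth convex–concave saddle point problems. The proof in [17] shows that cluster points satisfy the optimality inequalities in the inactive coordinates.

In this paper we overcome the obstacle for pseudomonotone bifunctions, without requiring the kernel to be separable or the feasible set to be a simplex. The algorithm of [8] is left unchanged.

Theorem 1 gives weak convergence in two cases. Case (a) assumes an interior solution. It contains the convergence theorem of [8] and is close to known arguments. The main contribution is case (b), in which all solutions may be on the boundary. It assumes a semicontinuity condition and a Lipschitz condition on $f$, a regularity condition on $C$ that every polyhedron satisfies, and a compactness condition that is automatic in finite dimensions. Theorem 2 is a strong convergence counterpart. Section 5 treats variational inequalities and the proximal point method, and Section 6 gives two examples.

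The idea is as follows. Near a point $q$ that is not a solution, the possible growth of the Bregman distance to $q$ is controlled by finitely many test points $w$ with $f(q,w)<0$. The distance to each $w$ falls at a linear rate while the iterates stay near $q$. It must therefore have been large at earlier times, and this makes the total growth negligible. Hence the iterates cannot drift slowly away from $q$.

## 2 Preliminaries and Lemmas

Weak and strong convergence are written $\rightharpoonup$ and $\to$. Fix $m\ge0$ and nonconstant continuous affine functions $s_1,\dots,s_m$ on $X$, and put

$$P=\{x: s_i(x)\ge0\ \forall i\},\qquad P^\circ=\operatorname{int}P,\qquad I(x)=\{i:s_i(x)>0\}.$$

The case $m=0$, that is $P=X$, is the setting of [8]. We always assume that $C\subset P$ and $C\cap P^\circ\neq\emptyset$.

The Bregman distance of $g:X\to(-\infty,+\infty]$ is

$$D(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle,\qquad y\in P,\ x\in P^\circ .$$

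The following conditions are in force throughout.

**(G1)** $g$ is convex, $\operatorname{dom}g=P$, $g$ is Gâteaux differentiable on $P^\circ$, and $\partial g(x)=\emptyset$ for $x\in P\setminus P^\circ$.

**(G2)** $g$ is Hölder continuous on each bounded subset of $P$.

**(G3)** $g$ is totally convex on bounded sets. That is, for bounded $E\subset P^\circ$ and $t>0$,
$$\upsilon(E,t):=\inf\{D(y,x):x\in E,\ y\in P,\ \|y-x\|=t\}>0.$$

**(G4)** $C$ is bounded, or $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

For weak convergence we also use a Bregman form of Opial's property [16].

**(G5)** If $x_n\in P^\circ$, $x_n\rightharpoonup u$ and $a\in P\setminus\{u\}$, then $\liminf_n\,[D(a,x_n)-D(u,x_n)]>0$.

In finite dimensions, (G3) holds whenever $g$ is continuous and strictly convex on $P$, because $D(y,x)\ge g(x)+g(y)-2g(\frac{x+y}2)$. Thus (G1)–(G3) hold for the following kernels:

- $\sum x_i\log x_i$ and $-\sum x_i^a$, with $0<a<1$, on $\mathbb R^d_+$;
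- $\sum [x_i\log x_i+(1-x_i)\log(1-x_i)]$ on $[0,1]^d$;
- $\sum s_i(x)\log s_i(x)$ on any polytope $P$.

The restriction to polyhedral domains is natural. Pauwels [18] showed that a Legendre function that is continuous on a compact domain satisfies Bregman's classical sequential conditions only if the domain is a polytope.

The first lemma collects standard facts.

**Lemma 1**

(i) *If $\{x_n\}\subset P^\circ$ is bounded, $y_n\in P$ and $D(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*

(ii) *If $p\in P$, $x_n\in C\cap P^\circ$ and $\{D(p,x_n)\}$ is bounded, then $\{x_n\}$ is bounded.*

(iii) *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in P^\circ$. Then $h+D(\cdot,x)$ has a unique minimizer $z=\operatorname{prox}^g_h(x)$ on $C$. Moreover, $z\in P^\circ$ and*

$$D(w,z)+D(z,x)-D(w,x)\le h(w)-h(z)\qquad\forall w\in C. \tag{2}$$

*Proof* (i) By convexity of $D(\cdot,x)$, we have $D(y,x)\ge\upsilon(E,t)$ whenever $x\in E$ and $\|y-x\|\ge t$.

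(ii) We may assume that the second alternative of (G4) holds. Let $x\in P^\circ$ with $T=\|x-p\|\ge1$, and put $z=p+(x-p)/T$. The inequality $D(z,x)\ge0$ reads
$$(1-1/T)\big(g(p)-D(p,x)\big)+g(x)/T\le g(z).$$
Since $g$ is bounded on bounded subsets of $P$, a bound on $D(p,x)$ gives an upper bound on $g(x)/T$, and hence on $T$.

(iii) Extend $h$ by $+\infty$ outside $C$. It has a continuous affine minorant, so a minimizer $z$ exists by (G4) and reflexivity. As $g$ is continuous at a point of $C$, the sum rule gives $\nabla g(x)\in\partial h(z)+\partial g(z)$. Hence $z\in P^\circ$ and
$$h(w)-h(z)\ge\langle w-z,\nabla g(x)-\nabla g(z)\rangle .$$
The right side equals the left side of (2). Uniqueness follows from (2) and (G3). □

**Lemma 2** *Let $u\in P$.*

(i) *If $x_n\in P^\circ$ and $x_n\to u$, then $D(u,x_n)\to0$.*

(ii) *For any sequence $\{x_n\}\subset P^\circ$, the function $r=\liminf_nD(\cdot,x_n)$ on $P$ is norm lower semicontinuous at $u$.*

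*Proof* Choose $\rho>0$ so that the $s_i$ with $i\in I(u)$ are positive on the closed ball of radius $\rho$ about $u$. Let $u'\in P$ with $\|u'-u\|=t\rho$ and $0<t<1$. Then $v=u+(u'-u)/t$ belongs to $P$. Since $D(\cdot,x)-g$ is affine and $D(v,x)\ge0$,
$$D(u',x)\ge(1-t)D(u,x)+g(u')-(1-t)g(u)-tg(v)\ge(1-t)D(u,x)-\eta(t).$$
By (G2), $\eta$ can be chosen independently of $u'$ and $x$, with $\eta(t)\to0$ as $t\to0$. Taking $x=u'=x_n$ gives (i). Taking $x=x_n$ and lower limits gives (ii). □

**Lemma 3** *Let $X=Y\times\mathbb R^d$, $P=Y\times P_0$ and $g(u,\pi)=g_0(u)+g_1(\pi)$, where $\nabla g_0$ is weakly sequentially continuous. Then (G5) holds. In particular, (G5) holds if $\dim X<\infty$, and also if $P=X$ and $\nabla g$ is weakly sequentially continuous.*

*Proof* Let $(u_n,\pi_n)\rightharpoonup(u,\pi)$ and $(a,b)\in P$. We have
$$D_{g_0}(a,u_n)-D_{g_0}(u,u_n)\to D_{g_0}(a,u),$$
and the limit is positive if $a\ne u$. Also $\pi_n\to\pi$, so $D_{g_1}(\pi,\pi_n)\to0$ by Lemma 2. Finally, $\liminf_n D_{g_1}(b,\pi_n)>0$ if $b\neq\pi$, by Lemma 1(i). Adding these relations gives (G5). □

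For $w,y\in P$ define

$$\theta_w(y)=\min\big(\{1\}\cup\{s_i(y)/s_i(w):i\in I(w)\}\big).$$

This number is small when $y$ is close to a facet that does not contain $w$. The next lemma shows that this happens if $D(w,x)$ is large and $D(y,x)$ is not.

**Lemma 4** *Let $w\in P$ and let $E\subset P$ be bounded. There are $K>0$ and $\alpha\in(0,1)$ such that*

$$\theta_w(y)\,D(w,x)\le 2D(y,x)+K\theta_w(y)^\alpha\qquad\forall y\in E,\ x\in P^\circ. \tag{3}$$

*Consequently, with $\beta=1/(1-\alpha)>1$, whenever $D(w,x)>0$ we have*

$$\theta_w(y)\le\frac{4D(y,x)}{D(w,x)}+\Big(\frac{2K}{D(w,x)}\Big)^{\beta}. \tag{4}$$

*Proof* Put $\theta=\theta_w(y)$ and $y'=y+\theta(y-w)$. Then $s_i(y')\ge s_i(y)-\theta s_i(w)\ge0$ for all $i$, so $y'\in P$. Since $y'+\theta w=(1+\theta)y$,
$$D(y',x)+\theta D(w,x)-(1+\theta)D(y,x)=g(y')-g(y)+\theta\big(g(w)-g(y)\big).$$
By (G2), the right side is at most $K\theta^\alpha$, and we may take $\alpha<1$. Dropping $D(y',x)\ge0$ gives (3). One of the two terms on the right of (3) is at least half of the left side, which gives (4). □

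## 3 Weak Convergence

We use the hypotheses of [8] on the bifunction, except that subdifferentiability is not required.

**(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.

**(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C\cap P^\circ$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1D(y,x)+c_2D(z,y).$$

**(A3)** If $x_n\rightharpoonup x$ in $C$ and $\limsup_nf(x_n,y)\ge0$ for every $y\in C$, then $x\in EP(f)$.

**(A4)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

For $J\subset\{1,\dots,m\}$ put $C_J=\{x\in C:I(x)\subset J\}$. The set

$$\Sigma=\{q\in C: f(q,w)\ge0\ \ \forall w\in C_{I(q)}\}$$

consists of the points that solve the problem on their own face. To treat boundary solutions we use four further conditions.

**(B1)** If $x_n\rightharpoonup x$ in $C$, $y\in C$ and $f(x,y)<0$, then $\limsup_nf(x_n,y)<0$.

**(B2)** For each $q\in C$ and each bounded $E\subset C$ there is $L$ such that $f(y,q)\le L\|y-y'\|$ whenever $y,y'\in E$ and $f(q,y')\ge0$.

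**(B3)** For each $J$ with $C_J\ne\emptyset$ and each bounded $E\subset C$ there is $H$ such that $\operatorname{dist}(y,C_J)\le H\sum_{i\notin J}s_i(y)$ for all $y\in E$.

**(B4)** Bounded subsets of $\Sigma$ are relatively compact in norm.

**Remark 1** Condition (B1) is the pointwise form of (A3). It holds if each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

Condition (B2) follows from (A1) if each $f(\cdot,q)$ is Lipschitz on bounded sets, since $f(y',q)\le0$. It also holds if $f$ is monotone and each $f(q,\cdot)$ is Lipschitz on bounded sets, since then $f(y,q)\le-f(q,y)\le f(q,y')-f(q,y)$.

Condition (B3) holds if $C$ is given by finitely many continuous affine inequalities. This is Hoffman's error bound [10], applied in a finite-dimensional quotient of $X$. It is preserved when $C$ is multiplied by a closed convex set in variables on which the $s_i$ do not depend.

Condition (B4) is automatic if $\dim X<\infty$.

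The following lemma provides the test points mentioned in the introduction.

**Lemma 5** *Assume (A1), (B2) and (B3). Let $q\in C$ and let $E\subset C$ be bounded. There are a finite set $W\subset\{w\in C:f(q,w)<0\}$, possibly empty, and a constant $H_0\ge0$ such that*

$$f(y,q)\le H_0\sum_{w\in W}\theta_w(y) \tag{5}$$

*for all $y\in E$ that satisfy $s_i(y)\ge s_i(q)/2$ for $i\in I(q)$.*

*Proof* Call an index set $J\supset I(q)$ *active* if there is $w_J\in C_J$ with $f(q,w_J)<0$. Choose one such point for each active $J$, and let $W$ be the set of chosen points. Let $M\ge1$ be an upper bound for all $s_i(w)$ with $w\in W$. For $y$ as in the statement, put
$$\tau=M\sum_{w\in W}\theta_w(y),\qquad c=\min\big(\{1\}\cup\{s_i(q)/2:i\in I(q)\}\big).$$
By (B2), it suffices to find $y'\in C$ with $f(q,y')\ge0$ and $\|y-y'\|\le H_1\tau$, where $H_1$ does not depend on $y$. Such points $y'$ stay in a bounded set, because $\tau\le M|W|$.

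If $\tau\ge c$, take $y'=q$. This works since $E$ is bounded.

If $\tau<c$, let $J=\{i:s_i(y)>\tau\}$, so that $J\supset I(q)$. Suppose that $J$ is active. Then $I(w_J)\subset J$, and hence $s_i(y)/s_i(w_J)>\tau/M$ for all $i\in I(w_J)$. As also $1>\tau/M$, we get $\theta_{w_J}(y)>\tau/M$, contrary to the definition of $\tau$.

So $J$ is not active, that is, $f(q,\cdot)\ge0$ on $C_J$. We have $q\in C_J$, and $s_i(y)\le\tau$ for $i\notin J$. By (B3), a point $y'$ of $C_J$ nearest to $y$ satisfies $\|y-y'\|\le Hm\tau$. There are only finitely many sets $J$, so the constant is uniform. □

We now recall the algorithm of [8]. The only difference is that the starting point must lie in $P^\circ$.

---

**Algorithm 1**

**Initialization.** Take $x_0\in C\cap P^\circ$, $\lambda_0>0$ and $\mu\in(0,1)$.

**Iterative step.** Compute
$$y_n=\operatorname{prox}^g_{\lambda_nf(x_n,\cdot)}(x_n),\qquad x_{n+1}=\operatorname{prox}^g_{\lambda_nf(y_n,\cdot)}(x_n),$$
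and put
$$e_n=D(y_n,x_n)+D(x_{n+1},y_n),\qquad \Delta_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1}).$$
Set $\lambda_{n+1}=\min\{\lambda_n,\mu e_n/\Delta_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

We omit the stopping test, because the sequence is constant once $y_n=x_n$. The next lemma is the basic estimate of [8], and its proof carries over to our kernels.

**Lemma 6** *Assume (A2) and (A4). Then Algorithm 1 is well defined, $x_n,y_n\in C\cap P^\circ$, and $\lambda:=\inf_n\lambda_n>0$. There is $\kappa>0$ such that, for all large $n$,*

$$D(w,x_{n+1})\le D(w,x_n)+\lambda_nf(y_n,w)-\kappa e_n\qquad\forall w\in C. \tag{6}$$

*Proof* The iterates exist by Lemma 1(iii). By (A2) and induction, $\lambda_n\ge\min\{\lambda_0,\mu/\max(c_1,c_2)\}$. As $\{\lambda_n\}$ is nonincreasing, $\lambda_n/\lambda_{n+1}\to1$.

Apply (2) to $x_{n+1}$ with test point $w$, and to $y_n$ with test point $x_{n+1}$. Adding the two inequalities gives
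$$D(w,x_{n+1})-D(w,x_n)+e_n\le\lambda_nf(y_n,w)+\lambda_n\Delta_n .$$
Since $\lambda_{n+1}\Delta_n\le\mu e_n$, inequality (6) holds for large $n$ with $\kappa=(1-\mu)/2$. □

We discard finitely many terms so that (6) holds for all $n$. In the rest of this section and in Section 4 we assume (A1) and $EP(f)\ne\emptyset$. From now on the algorithm enters only through (6) and $\lambda_n\ge\lambda>0$.

For $p\in EP(f)$ we have $f(y_n,p)\le0$. Hence $\{D(p,x_n)\}$ is nonincreasing, and

$$\sum_ne_n<\infty,\qquad f(y_n,p)\to0. \tag{7}$$

By Lemma 1, $\{x_n\}$ and $\{y_n\}$ are bounded, and

$$\|y_n-x_n\|\to0,\qquad\|x_{n+1}-x_n\|\to0. \tag{8}$$

Let $Z\subset C$ be the closed convex hull of all $x_n$ and $y_n$. It is separable and weakly compact. Choose unit functionals $\xi_1,\xi_2,\dots$ that separate its points. Then
$$d_0(u,v)=\sum_j2^{-j}|\langle u-v,\xi_j\rangle|$$
metrizes the weak topology of $Z$, and $d_0(u,v)\le\|u-v\|$.

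**Lemma 7** *Let $x_{n_k}\rightharpoonup q$. There is a sequence $v_j\rightharpoonup q$ in $C$ such that $\limsup_jf(v_j,w)\ge0$ for every $w\in C$ for which $\{D(w,x_{n_k})\}_k$ is bounded.*

*Proof* By (8) and a diagonal argument, there are integers $N_k\to\infty$ with
$$\max_{0\le j<N_k}\|y_{n_k+j}-x_{n_k}\|\to0 .$$
Let $\{v_j\}$ list the blocks $y_{n_k},\dots,y_{n_k+N_k-1}$ one after another. Then $v_j\rightharpoonup q$. Summing (6) over the $k$th block gives
$$\max_{0\le j<N_k}f(y_{n_k+j},w)\ge-\frac{D(w,x_{n_k})}{\lambda N_k},$$
and the right side tends to $0$. □

The next lemma is the key step. It says that late iterates are almost Bregman monotone with respect to any point near which they stay, whether or not that point is a solution.

**Lemma 8** *Let $d$ be either $d_0$ or the norm distance on $Z$. Assume (B2), (B3), and (B1) for $d$-convergent sequences. For each $q\in Z$ there is $\rho>0$ with the following property. For every $\varepsilon>0$ there is $n_\varepsilon$ such that*

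$$D(q,x_l)\le D(q,x_k)+\varepsilon$$

*whenever $n_\varepsilon\le k<l$ and $d(x_n,q)\le\rho$ for all $k\le n<l$.*

*Proof* Take $W$ and $H_0$ from Lemma 5 with $E=Z$. Take $K$ and $\beta$ from Lemma 4, common to all $w\in W$. By (B1) and the $d$-continuity of the $s_i$, there are $\rho,\delta>0$ such that every $y\in Z$ with $d(y,q)\le3\rho$ satisfies

$$f(y,w)\le-\delta\quad(w\in W),\qquad s_i(y)\ge s_i(q)/2\quad(i\in I(q)). \tag{9}$$

Fix an integer $N\ge1$. By (8), for all sufficiently large $k$ we have
$$\|x_{n+1}-x_n\|\le\rho/N\quad\text{and}\quad\|y_n-x_n\|\le\rho\qquad\forall n\ge k .$$
Take such a $k$, and suppose that $d(x_n,q)\le\rho$ for $k\le n<l$. Then $d(y_n,q)\le3\rho$ on the longer range $k\le n<l+N$. By (6) and (9), on this range,
$$D(w,x_{n+1})\le D(w,x_n)-\delta\lambda_n\qquad(w\in W).$$
Since $D(w,x_{l+N})\ge0$, it follows that
$$D(w,x_n)\ge\delta\Lambda_n,\qquad\text{where }\Lambda_n=\sum_{j=n}^{l+N-1}\lambda_j,\quad k\le n\le l .$$

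Now apply (4) with $x=x_n$ and $y=y_n$. Using $D(y_n,x_n)\le e_n$ and $\lambda_n\le\Lambda_n$, we obtain for $k\le n<l$
$$\lambda_n\theta_w(y_n)\le\frac{4e_n}{\delta}+\Big(\frac{2K}{\delta}\Big)^\beta\lambda_n\Lambda_n^{-\beta}\le\frac{4e_n}{\delta}+\Big(\frac{2K}{\delta}\Big)^\beta\int_{\Lambda_{n+1}}^{\Lambda_n}t^{-\beta}\,dt .$$
Sum (6) with $w=q$ over $k\le n<l$, and use (5) and $\Lambda_l\ge\lambda N$. This gives
$$D(q,x_l)-D(q,x_k)\le H_0|W|\left[\frac4\delta\sum_{n\ge k}e_n+\Big(\frac{2K}\delta\Big)^\beta\frac{(\lambda N)^{1-\beta}}{\beta-1}\right].$$
The bound does not depend on $l$. By (7) and $\beta>1$, it is at most $\varepsilon$ if we choose first $N$ and then $k$ large enough. □

**Theorem 1** *Assume (G1)–(G5), (A1), (A2), (A4) and $EP(f)\neq\emptyset$. Suppose that one of the following holds:*

(a) *(A3) is satisfied and $EP(f)\cap P^\circ\ne\emptyset$;*

(b) *(B1)–(B4) are satisfied.*

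*Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $EP(f)$.*

*Proof* Let $\Omega$ be the set of weak cluster points of $\{x_n\}$. It is nonempty and weakly compact.

(a) Let $p\in EP(f)\cap P^\circ$. For each $w\in C$ we have $\theta_w(p)>0$, so (3) with $y=p$ shows that $\{D(w,x_n)\}$ is bounded. Lemma 7 and (A3) give $\Omega\subset EP(f)$. Thus $\lim_nD(u,x_n)$ exists for each $u\in\Omega$. If $u,v\in\Omega$ were distinct, (G5) would make each of the two limits smaller than the other. Hence $\Omega$ is a singleton.

(b) Let $x_{n_k}\rightharpoonup u$ and $w\in C_{I(u)}$. Then $\theta_w(x_{n_k})\to\theta_w(u)>0$. So (3), with $y=x=x_{n_k}$, shows that $\{D(w,x_{n_k})\}$ is bounded. By Lemma 7 and (B1), $f(u,w)\ge0$. Therefore $\Omega\subset\Sigma$, and $\Omega$ is norm compact by (B4).

The choice $w=u$ also shows that $r(u)=\liminf_nD(u,x_n)$ is finite on $\Omega$. By Lemma 2(ii), $r$ attains its minimum over $\Omega$ at some point $q$. For any indices $l_j\to\infty$, we claim that

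$$\limsup_jD(q,x_{l_j})\le r(q)\quad\Longrightarrow\quad x_{l_j}\rightharpoonup q. \tag{10}$$

Indeed, if a subsequence of $\{x_{l_j}\}$ converged weakly to some $u\neq q$, then (G5) would give $r(u)<r(q)$, although $u\in\Omega$.

Choose $k_j\to\infty$ with $D(q,x_{k_j})\to r(q)$. By (10), $x_{k_j}\rightharpoonup q$. Let $\rho$ be given by Lemma 8 with $d=d_0$.

Suppose that $\{x_n\}$ does not converge weakly to $q$. Then there is $\rho'\in(0,\rho]$ such that $d_0(x_n,q)>\rho'$ for infinitely many $n$. For large $j$ we have $d_0(x_{k_j},q)\le\rho'$. Let $l_j$ be the first index after $k_j$ with $d_0(x_{l_j},q)>\rho'$. Lemma 8 gives
$$\limsup_jD(q,x_{l_j})\le\lim_jD(q,x_{k_j})=r(q).$$
So $x_{l_j}\rightharpoonup q$ by (10), which contradicts the choice of $l_j$. Hence $x_n\rightharpoonup q$, and $y_n\rightharpoonup q$ by (8).

Finally, suppose that $f(q,w)<0$ for some $w\in C$. By (B1), there is $\delta>0$ with $f(y_n,w)\le-\delta$ for all large $n$. Then (6) gives $D(w,x_n)\to-\infty$, which is impossible. Thus $q\in EP(f)$. □

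**Remark 2** Under the hypotheses of [8, Theorem 5], where a solution is tacitly assumed to exist, we have $P=X$. The kernel is convex and bounded on bounded sets, so it is Lipschitz on bounded sets. Condition (G5) holds by Lemma 3, and $f(x,x)=0$ follows from pseudomonotonicity and (A2). Hence case (a) applies, and it does not use uniform Fréchet differentiability. In that setting [8, Lemma 11] identifies the limit, as before, with the limit of the Bregman projections of $x_n$ onto $EP(f)$.

## 4 Strong Convergence

With the norm in place of $d_0$, Lemma 8 gives a result that needs neither (G5) nor (B4), and no weak continuity of $f$.

**Theorem 2** *Assume (G1)–(G4), (A1), (A2), (A4), (B2), (B3) and $EP(f)\ne\emptyset$. Assume also (B1) for norm convergent sequences. If the sequence $\{x_n\}$ generated by Algorithm 1 has a norm cluster point, then it converges strongly to a point of $EP(f)$. Such a cluster point exists in each of the following cases:*

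(i) *$\dim X<\infty$;*

(ii) *for some $p\in EP(f)$, every bounded sequence $\{v_n\}\subset C$ with $f(v_n,p)\to0$ has a norm convergent subsequence.*

*Proof* Let $x_{k_j}\to q$. By Lemma 2(i), $D(q,x_{k_j})\to0$. Let $\rho$ be given by Lemma 8 for the norm distance.

Suppose that $x_n\not\to q$, and choose $\rho'\in(0,\rho]$ with $\|x_n-q\|>\rho'$ for infinitely many $n$. For large $j$, let $l_j$ be the first such index after $k_j$. Lemma 8 gives $D(q,x_{l_j})\to0$. Hence $x_{l_j}\to q$ by Lemma 1(i), a contradiction.

So $x_n\to q$ and $y_n\to q$. The last paragraph of the proof of Theorem 1 shows that $q\in EP(f)$. A cluster point exists in case (i) by boundedness, and in case (ii) by (7) and (8). □

**Remark 3** Conditions (A2) and (A4) were used only in Lemma 6. Without them, Theorems 1 and 2 remain true for any sequences $x_n,y_n\in C\cap P^\circ$ that satisfy (6) with $\kappa>0$ and $\inf_n\lambda_n>0$.

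**Remark 4** We do not know whether (B3) or (B4) can be removed from Theorem 1(b). Kernels that are infinite on the boundary of their domain, such as Burg's entropy, are not covered.

## 5 Application

Let $X=\mathbb R^d$. For $A:C\to\mathbb R^d$ and $f(x,y)=\langle y-x,Ax\rangle$, problem (1) is the variational inequality for $A$ on $C$. We call $A$ pseudomonotone if this $f$ satisfies (A1).

**Corollary 1** *Let $C$ be a polytope and let $A$ be pseudomonotone and Lipschitz on $C$. Let $g$ satisfy (G1)–(G3). Suppose that there is $\sigma>0$ with $D(y,x)\ge\sigma\|y-x\|^2$ for $x,y\in C\cap P^\circ$. Then Algorithm 1 converges to a solution of the variational inequality, for every $x_0\in C\cap P^\circ$, $\lambda_0>0$ and $\mu\in(0,1)$.*

*Proof* A solution exists because $A$ is continuous and $C$ is compact and convex. If $L$ is a Lipschitz constant of $A$, then
$$f(x,z)-f(x,y)-f(y,z)=\langle z-y,Ax-Ay\rangle\le\frac L{2\sigma}\big(D(y,x)+D(z,y)\big).$$
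So (A2) holds. Condition (A4) is clear, and (B1)–(B3) hold by Remark 1. Now apply Theorem 2. □

All the kernels listed in Section 2 are strongly convex on bounded subsets of their domains, so the corollary applies to them. For the Shannon entropy on the simplex, the iteration is
$$y_{n,i}\propto x_{n,i}\,e^{-\lambda_n(Ax_n)_i},\qquad x_{n+1,i}\propto x_{n,i}\,e^{-\lambda_n(Ay_n)_i}.$$

We turn to the Bregman proximal point method. For set-valued $T$, the variational inequality asks for $q\in C$ and $v\in Tq$ with $\langle w-q,v\rangle\ge0$ for all $w\in C$. In contrast to [4, 5, 20], the next result does not assume that $T$ is paramonotone. It does assume that $T$ is locally bounded on $C$ and that the kernel is Hölder continuous.

**Corollary 2** *Let $T$ be maximal monotone on $\mathbb R^d$, and let $C\subset\operatorname{int}\operatorname{dom}T$ be a polyhedron on which the variational inequality has a solution. Assume (G1)–(G4) and $\inf_n\lambda_n>0$. Let $x_n\in C\cap P^\circ$ and $v_{n+1}\in Tx_{n+1}$ satisfy*
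$$\langle w-x_{n+1},\ \lambda_nv_{n+1}+\nabla g(x_{n+1})-\nabla g(x_n)\rangle\ge0\qquad\forall w\in C .$$
*Then $\{x_n\}$ converges to a solution.*

*Proof* On $C$, the operator $T$ is upper semicontinuous with nonempty compact convex values. So
$$f(x,y)=\max_{v\in Tx}\langle y-x,v\rangle$$
is upper semicontinuous in $x$, which gives (B1). By the minimax theorem, $EP(f)$ is the solution set of the variational inequality.

Suppose that $f(q,y')\ge0$, and choose $v\in Tq$ with $\langle y'-q,v\rangle\ge0$. By monotonicity,
$$f(y,q)\le\langle q-y,v\rangle\le\langle y'-y,v\rangle\le\|y-y'\|\max_{v'\in Tq}\|v'\| .$$
This proves (B2), and taking $y=y'$ gives (A1). Condition (B3) holds by Remark 1.

Finally, the defining inequality of the method yields
$$D(w,x_{n+1})\le D(w,x_n)+\lambda_nf(x_{n+1},w)-D(x_{n+1},x_n).$$
This is (6) with $y_n=x_{n+1}$ and $\kappa=1$. Apply Theorem 2 and Remark 3. □

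## 6 Examples

**Example 1** Let $P=\mathbb R^2_+$, $C=[0,1]^2$, $g(x)=x_1\log x_1+x_2\log x_2$ and
$$Ax=(1+x_2)\big(x_2,\ \tfrac12-x_1\big).$$
The map $A$ is a positive function times a monotone map, so it is pseudomonotone. It is not monotone, because $\partial A_2/\partial x_2<0$ for $x_1>\frac12$.

The solution set is $[0,\frac12]\times\{0\}$, which lies on the boundary of $P$. Each point $q=(t,0)$ with $\frac12<t\le1$ belongs to $\Sigma$ and satisfies $f(q,p)=f(p,q)=0$ for every solution $p$. Yet $q$ is not a solution. Thus neither optimality on a face nor the test used in paramonotonicity arguments excludes $q$ as a cluster point. Corollary 1 shows that Algorithm 1 nevertheless converges to a solution.

**Example 2** Let $Q$ be a nonempty bounded closed convex subset of a Hilbert space $Y$, and let $h:Q\to\mathbb R$ be strictly convex and Lipschitz. Let $a_1,\dots,a_m$ be continuous affine functions on $Y$, and let $S$ be the unit simplex of $\mathbb R^m$. Minimizing $h+\max_ia_i$ over $Q$ leads to the saddle function
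$$\mathcal L(u,\pi)=h(u)+\sum_i\pi_ia_i(u)\qquad\text{on } C=Q\times S .$$
Put $P=Y\times\mathbb R^m_+$ and
$$f\big((u,\pi),(v,\pi')\big)=\mathcal L(v,\pi)-\mathcal L(u,\pi'),\qquad g(u,\pi)=\tfrac12\|u\|^2+\sum_i\pi_i\log\pi_i .$$

Conditions (G1)–(G4) hold, and (G5) follows from Lemma 3. The minimax theorem gives $EP(f)\ne\emptyset$. The bifunction is monotone, convex and Lipschitz in its second argument, and weakly upper semicontinuous in its first. Hence (A1), (A4) and (B1)–(B3) hold.

Let $B$ be the skew bilinear part of $f$. Then
$$f(x,z)-f(x,y)-f(y,z)=B(x-y,z-y),$$
so (A2) follows from the strong convexity of $g$ on $C$.

If $(u,\pi)\in\Sigma$ and $J$ is the support of $\pi$, then $u$ is the unique minimizer of $h+\max_{i\in J}a_i$ on $Q$. Thus $\Sigma$ is contained in the product of a finite set with $S$, and (B4) holds.

By Theorem 1(b), Algorithm 1 converges weakly to a saddle point, even if the optimal weights $\pi$ are not unique and all lie on the boundary of the simplex.
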